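# Maximization of the divergence from a quantum exponential family: criticality and homotopy

Claude

*Autonomous unpublished manuscript*

***Abstract*—For an exponential family of positive codimension in the state space of a finite-dimensional matrix algebra, maximization of the divergence from the family is compared with maximization of an entropy-like function on a sphere. The bijections of Matúš and Rauh between quasi-critical points, critical points and local maximizers are extended from probability measures to this noncommutative setting, where the divergence can be discontinuous. The correspondence is also strengthened, already for probability measures. At every positive level of the divergence, the superlevel sets of the two problems are homotopy equivalent, and corresponding points have isomorphic critical groups. An Alexander duality between low and high levels of the divergence follows.**

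## I. Introduction

Let $\mathcal A$ be a $*$-algebra of complex square matrices that contains the identity $1$. Its self-adjoint part $\mathcal A_h$ carries the scalar product $\langle x,y\rangle=\operatorname{tr}xy$, the associated norm $\|\cdot\|$, and the trace norm $\|\cdot\|_1$. A matrix $x\in\mathcal A_h$ has the support projection $s(x)$ and the Jordan decomposition $x^+-x^-$. Logarithms are taken on supports and vanish on kernels. The *states* are the matrices $\rho\geqslant0$ in $\mathcal A$ of unit trace, and they form the set $\mathcal S$. The *divergence* is $D(\rho\|\sigma)=\langle\rho,\ln\rho-\ln\sigma\rangle$, provided $s(\rho)\leqslant s(\sigma)$.

A positive definite $\nu\in\mathcal A$ and a subspace $\mathcal L\subseteq\mathcal A_h$ containing $1$ determine the *exponential family*
$$\mathcal E=\{e^\theta:\ \theta\in\ln\nu+\mathcal L,\ \operatorname{tr}e^\theta=1\}.$$
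The first problem is to

(A) maximize $d(\rho)\triangleq\inf_{\tau\in\mathcal E}D(\rho\|\tau)$ subject to $\rho\in\mathcal S$.

Let $\mathcal K$ be the orthogonal complement of $\mathcal L$ in $\mathcal A_h$. Its dimension $k$ is assumed to be positive, for otherwise $d=0$. The sphere $\mathcal U=\{u\in\mathcal K:\|u\|_1=2\}$ consists of those $u\in\mathcal K$ whose parts $u^\pm$ are states. The second problem is to

(B) maximize $\overline D(u)\triangleq D(u^+\|\nu)-D(u^-\|\nu)$ subject to $u\in\mathcal U$.

It is convenient to rescale $\overline D$ to $g(u)\triangleq\ln[1+e^{\overline D(u)}]$. Let $\pi\rho$ be the unique minimizer of $D(\cdot\|\nu)$ on $\mathcal S\cap(\rho+\mathcal K)$, and put
$$\Psi(\rho)=\frac{2(\rho-\pi\rho)}{\|\rho-\pi\rho\|_1}\qquad\text{when } d(\rho)>0 .$$

For algebras of diagonal matrices the states are probability measures. In this commutative case, (A) is due to Ay [3], its first order conditions to Matúš [7], and (B) to Rauh [10], who matched the global maximizers. Matúš and Rauh [8, Theorem 1] proved that $\Psi$ and $u\mapsto u^+$ also match the quasi-critical points, critical points and local maximizers. Their later work [11] treats Bregman divergences of probability measures, matching the global maximizers and, under a conjecture, the local ones. For an algorithmic approach to (A) see [1].

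The noncommutative problem (A) was studied in [12], [13], [14]. These works give rank bounds for local maximizers and a necessary condition akin to $(A_1)$ below. They also show that $\pi$ and $d$ can be discontinuous, whereas the proofs in [8] rely on continuity.

The present work extends [8, Theorem 1] to every $\mathcal A$ and shows that $u\mapsto u^+$ preserves the homotopy types of all superlevel sets at positive levels. Equivalences of this kind were obtained by Zhang [16] for Fenchel and polarity duals. The problem (B) is not constructed from (A) by either conjugation, and the proof here rests on a deformation of pairs of states.

Section II states the results and Section III gathers tools. The deformation is constructed in Section IV. Sections V and VI treat quasi-criticality and criticality. The proofs are completed in Section VII, and examples follow in Section VIII.

## II. Main results

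If a state $\tau$ commutes with a projection $q$ and $q\tau\ne0$, let $\tau^q=q\tau/\operatorname{tr}q\tau$. For a state $\sigma$ with $r=1-s(\sigma)\neq0$ put
$$\mathcal E^\sigma=\{\tau^r:\ \tau\in\mathcal E,\ \tau r=r\tau,\ \tau^{1-r}=\sigma\}.$$

Let $d(\rho)>0$, $\sigma=\pi\rho$ and $r=1-s(\sigma)$. Three conditions are considered in (A), the last two being void when $r=0$:

$(A_1)$ $\sigma$ commutes with $s(\rho)$, and $\sigma^{s(\rho)}=\rho$;

$(A_2)$ $r\in\mathcal L$ and $\mathcal E^\sigma\ne\emptyset$;

$(A_3)$ $\inf_{\tau\in\mathcal E^\sigma}D(\omega\|\tau)\leqslant d(\rho)$ for all states $\omega$ in $r\mathcal Ar$.

Following [10] and [8], $\rho$ is called a *projection point* under $(A_1)$, *quasi-critical* under $(A_1)$–$(A_2)$, and *critical* under $(A_1)$–$(A_3)$.

Let $\eta(t)=t\ln|t|$. For $u\in\mathcal U$ with $p=s(u^+)$ and $r=1-s(u)$, the conditions in (B) are

$(B_0)$ $\langle v,\ln|u|-\ln\nu\rangle+\operatorname{tr}\eta(rvr)\leqslant[\langle v,p\rangle+\operatorname{tr}(rvr)^+]\,\overline D(u)$ for $v\in\mathcal K$;

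$(B_1)$ $\langle v,\ln|u|-\ln\nu\rangle=\langle v,p\rangle\,\overline D(u)$ for $v\in\mathcal K$ with $rvr=0$;

$(B_2)$ $\langle v,r\rangle=0$ for $v\in\mathcal K$.

Here $u$ is called a *projection point* if $\Psi(u^+)=u$, *quasi-critical* under $(B_1)$–$(B_2)$, and *critical* under $(B_0)$–$(B_2)$.

For diagonal matrices the six conditions are those of [8]. In particular, $r\in\mathcal L$ is the condition on parallel hyperplanes, and $\mathcal E^\sigma\neq\emptyset$ is automatic. Theorem 3 in Section VI shows that criticality is exactly first order optimality, for every $\mathcal A$.

For $c>0$ let
$$A_c=\{\rho\in\mathcal S: d(\rho)\geqslant c\},\qquad B_c=\{u\in\mathcal U: g(u)\geqslant c\}.$$
The *critical groups* of $\rho$ are the integral homology groups $C_i(\rho)=H_i(A_c,A_c\setminus\{\rho\})$ with $c=d(\rho)$. Those of $u$ are defined likewise from $B_c$. They generalize the Morse index, counted in ascending directions, to degenerate and nonsmooth points.

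**Theorem 1.** *Let $\mathcal K\neq\{0\}$.*

*(i) The mappings $\Psi$ and $u\mapsto u^+$ are mutually inverse bijections between the projection points of* (A) *and* (B)*, and $d(u^+)=g(u)$ at these points. They restrict to bijections between the quasi-critical points, the critical points, the local maximizers and the global maximizers, respectively.*

*(ii) For every $c>0$, the mapping $u\mapsto u^+$ is a homotopy equivalence $B_c\to A_c$. More generally, let $S$ be a closed set of projection points of* (B) *on which $g=c$, and let $S^+$ be its image. Then $u\mapsto u^+$ is a homotopy equivalence $B_c\setminus S\to A_c\setminus S^+$.*

*(iii) For every projection point $u$ and every $i$, this mapping induces an isomorphism $C_i(u)\cong C_i(u^+)$.*

The diagonal case of (i) contains [8, Theorem 1]. Parts (ii) and (iii) go beyond that theorem in the diagonal case as well. The inequalities of [8, Theorem 2] extend too.

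**Theorem 2.** *If $d(\rho)>0$ and $u\in\mathcal U$ then*
$$d(\rho)\leqslant g(\Psi(\rho)),\qquad g(u)\leqslant d(u^+).\tag{1}$$
*The first inequality is tight exactly when $\Psi(\rho)^+=\rho$, and the second exactly when $\Psi(u^+)=u$. In particular, $\max d=\max g$.*

Apart from its equality case, the first inequality can also be deduced from the entropy bound of Audenaert et al. [2, Theorem 1].

For $c>0$ define $c^*$ by $e^{-c}+e^{-c^*}=1$. Rauh [10] observed that commutative projection points come in pairs with values $c$ and $c^*$. Theorem 1 lifts this symmetry to whole superlevel sets. By convention, the reduced (co)homology of $\emptyset$ is $\mathbb Z$ in degree $-1$.

**Corollary 1.** *Given $c>0$, for all sufficiently small $\delta>0$ and all $i$,*
$$\tilde H^i(A_c)\cong\tilde H_{k-2-i}(A_{c^*+\delta}).$$
*The set $A_c$ is homotopy equivalent to the $(k-1)$-sphere if and only if $c\leqslant(\max d)^*$.*

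**Corollary 2.** *Assume that $d$ is continuous, as it is for commutative $\mathcal A$, and that* (A) *has finitely many projection points. Then, summing over them,*
$$\sum_\rho\sum_i\operatorname{rank}C_i(\rho)\,t^i=1+t^{k-1}+(1+t)Q(t)$$
*for a polynomial $Q$ with nonnegative integer coefficients.*

## III. Preliminaries

Let $F(x)=\operatorname{tr}\eta(x)-\langle x,\ln\nu\rangle$ for $x\in\mathcal A_h$. This continuous function equals $D(\cdot\|\nu)$ on $\mathcal S$, where it is strictly convex. It equals $\overline D$ on $\mathcal U$ and is homogeneous of degree one on $\mathcal K$. Joint convexity of $D$, Pinsker's inequality and the Gibbs variational principle are used freely [9].

It is known [12] that
$$d(\rho)=F(\rho)-F(\pi\rho).\tag{2}$$
Indeed, by the Gibbs principle $d(\rho)=\inf_{x\in\mathcal L}\max_{\sigma\in\mathcal S}[F(\rho)-F(\sigma)+\langle\sigma-\rho,x\rangle]$, and the minimax theorem gives (2). Thus $d(\rho)=0$ if and only if $\pi\rho=\rho$. For an invertible state $\rho$ this is equivalent to $\rho\in\mathcal E$, because the gradient of $F$ at $\rho$ is $\ln\rho+1-\ln\nu$.

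Let $h$ be the binary entropy function, and for $u\in\mathcal U$ let
$$\sigma_u=e^{-g(u)}u^++(1-e^{-g(u)})u^- .$$
The first lemma is proved as in the commutative case [8], [10].

**Lemma 1.** *For $u\in\mathcal U$ and $0\leqslant\varepsilon\leqslant1$,*
$$F(u^+)-F(u^+-\varepsilon u)=\varepsilon\overline D(u)+h(\varepsilon)\leqslant g(u),\tag{3}$$
*with equality if and only if $u^+-\varepsilon u=\sigma_u$. Further, $g(u)\leqslant d(u^+)$, and the equalities $g(u)=d(u^+)$, $\pi u^+=\sigma_u$ and $\Psi(u^+)=u$ are equivalent.*

*Proof:* The state $u^+-\varepsilon u=(1-\varepsilon)u^++\varepsilon u^-$ is a mixture of orthogonal states. This gives the identity in (3). The function of $\varepsilon$ is strictly concave and has the maximum $g(u)$ at $\varepsilon=1-e^{-g(u)}$. By (2), $d(u^+)-g(u)=F(\sigma_u)-F(\pi u^+)\geqslant0$, with equality if and only if $\pi u^+=\sigma_u$. Finally, $\Psi(u^+)=u$ means that $\pi u^+=u^+-\varepsilon u$ for some $0<\varepsilon\leqslant1$. By the minimality of $\pi u^+$, this is equivalent to $\pi u^+=\sigma_u$. ∎

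*Remark 1.* The condition $(A_1)$ is equivalent to $\Psi(\rho)^+=\rho$. Under $(A_1)$, $\pi\rho$ is a proper mixture of $\rho$ and a state $\rho'$ orthogonal to it, so $\Psi(\rho)=\rho-\rho'$. Conversely, if $u=\Psi(\rho)$ and $u^+=\rho$, then $\pi\rho=\sigma_u$ by Lemma 1, which gives $(A_1)$.

The next lemma is standard perturbation theory.

**Lemma 2.** *Fix $x\in\mathcal A_h$ and let $r=1-s(x)$. As $y\to0$ in $\mathcal A_h$,*
$$\begin{aligned}\operatorname{tr}\eta(x+y)&=\operatorname{tr}\eta(x)+\langle y,\ln|x|+s(x)\rangle+\operatorname{tr}\eta(ryr)+o(\|y\|),\\ \operatorname{tr}(x+y)^+&=\operatorname{tr}x^++\langle y,s(x^+)\rangle+\operatorname{tr}(ryr)^++o(\|y\|).\end{aligned}$$

*Proof:* Let $z=x^{-1}yr-ryx^{-1}$, where $x$ is inverted on its support. Then $e^z$ is unitary and $zx-xz=-s(x)yr-ry\,s(x)$. Hence
$$e^z(x+y)e^{-z}=[x+s(x)\,y\,s(x)]+ryr+O(\|y\|^2).$$
Dropping the remainder moves the eigenvalues by $O(\|y\|^2)$. The functions $\eta$ and $t\mapsto t^+$ are Hölder continuous with exponent $2/3$ on bounded sets, so the two traces move by $o(\|y\|)$. What remains is block diagonal. The bracketed block can be expanded to first order, since both functions are smooth away from zero. ∎

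Two topological results are needed.

(T1) The real field with exponentiation is o-minimal [15]. Hence every compact set definable in this structure is homeomorphic to a finite polyhedron. A given continuous definable real function on the set can be made affine on each simplex [4, Chapter 4].

(T2) Let $\alpha:X\to Y$ be a continuous surjection, where $X$, $Y$ and all fibres are homeomorphic to finite polyhedra. If the fibres are contractible, then $\alpha^{-1}(V)\to V$ is a homotopy equivalence for every open $V\subseteq Y$. This is a special case of Lacher's theorem on cell-like mappings [6].

Eigenvalues are semialgebraic functions on $\mathcal A_h$, so $F$ and $g$ are definable in the sense of (T1).

*Remark 2.* Triangulate $\mathcal U$ so that $g$ is affine on simplices. If $c<c'$ and no vertex has its value in $(c,c')$, then $B_{c'}\subseteq\{g>c\}$ is a homotopy equivalence. Indeed, both sets deformation retract linearly onto the subcomplex spanned by the vertices with values above $c$.

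## IV. A deformation

A point $x$ is called *stationary* for a function $\varphi$ on a set if $\varphi(x')\leqslant\varphi(x)+o(\|x'-x\|)$ as $x'\to x$ within the set.

Fix $u\in\mathcal U$, and let $p=s(u^+)$, $q=1-p$ and $T_\lambda=p+(1-\lambda)q$. A state $\rho$ with $\langle\rho,p\rangle>0$ is joined to $u^+$ by the Lipschitz path
$$\rho_\lambda=\begin{cases}T_\lambda\rho T_\lambda/\operatorname{tr}(T_\lambda\rho T_\lambda),&0\leqslant\lambda\leqslant1,\\(2-\lambda)\rho_1+(\lambda-1)u^+,&1\leqslant\lambda\leqslant2.\end{cases}$$

**Lemma 3.** *Let $0<\varepsilon\leqslant1$ and $\varphi(x)=F(x)-F(x-\varepsilon u)$. If a state $\rho$ satisfies $\rho\geqslant\varepsilon u$, then $\langle\rho,p\rangle\geqslant\varepsilon$ and*
$$\rho_\lambda\geqslant\varepsilon u,\qquad\varphi(\rho_\lambda)\geqslant\varphi(\rho),\qquad0\leqslant\lambda\leqslant2.$$
*If moreover $\rho\ne u^+$, then $\varphi(\rho)<\varphi(u^+)$, and $\rho$ is not stationary for $\varphi$ on $\{x\in\mathcal S:x\geqslant\varepsilon u\}$.*

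The comparison of the endpoints, $\varphi(\rho)\leqslant\varphi(u^+)$, is [2, Theorem 1]. The bound along the whole path is what is needed here.

*Proof:* Clearly $\langle\rho,p\rangle\geqslant\varepsilon\langle u,p\rangle=\varepsilon$. Write $a=\varepsilon u^+$, $b=\varepsilon u^-$ and $\mathcal C=\{x\in\mathcal A_h:x\geqslant0,\ x\geqslant\varepsilon u\}$.

*Step 1: compression.* Split $x\in\mathcal C$ into blocks according to $p$ and $q$, and put
$$x=\begin{pmatrix}X&Z\\Z^*&Y\end{pmatrix},\qquad x^{(\kappa)}=\begin{pmatrix}X&\sqrt\kappa Z\\\sqrt\kappa Z^*&\kappa Y\end{pmatrix},\quad0\leqslant\kappa\leqslant1.$$
Then $x^{(\kappa)}\in\mathcal C$, because $x^{(\kappa)}-\varepsilon u=(x-\varepsilon u)^{(\kappa)}+(1-\kappa)b$. It is claimed that $\varphi(x^{(\kappa)})\geqslant\varphi(x)$.

For matrices $y,y'\geqslant0$ of equal trace,
$$\operatorname{tr}\eta(y)-\operatorname{tr}\eta(y')=\int_0^\infty\ln\frac{\det(y'+t)}{\det(y+t)}\,dt.\tag{4}$$
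This follows by differentiating $\operatorname{tr}\eta(y+t)-\operatorname{tr}\eta(y'+t)$, which tends to zero as $t\to\infty$.

For $t>0$ let
$$W=Y-Z^*(X+t)^{-1}Z,\qquad V=Y-Z^*(X-a+t)^{-1}Z,\qquad N=b+t,$$
all acting on the range of $q$. Here $W\geqslant0$ because $x\geqslant0$, and $V\leqslant W$ because $0\leqslant X-a\leqslant X$. Taking Schur complements,
$$\frac{\det(x^{(\kappa)}-\varepsilon u+t)}{\det(x^{(\kappa)}+t)}=\frac{\det(X-a+t)}{\det(X+t)}\cdot\frac{\det(N+\kappa V)}{\det(t+\kappa W)},$$
and $N+\kappa V$ is positive definite. The logarithmic derivative of this ratio in $\kappa$ is
$$\operatorname{tr}V(N+\kappa V)^{-1}-\operatorname{tr}W(t+\kappa W)^{-1}.$$
It is nonpositive for $\kappa>0$, since inversion reverses the order of positive definite matrices:
$$\begin{aligned}\kappa\operatorname{tr}V(N+\kappa V)^{-1}&=\operatorname{tr}[q-N(N+\kappa V)^{-1}]\leqslant\operatorname{tr}[q-N(N+\kappa W)^{-1}]\\&=\kappa\operatorname{tr}W(N+\kappa W)^{-1}\leqslant\kappa\operatorname{tr}W(t+\kappa W)^{-1}.\end{aligned}$$
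The terms with $\ln\nu$ contribute only a constant to $\varphi$, so the claim follows from (4).

*Step 2: normalization.* If $x\in\mathcal C$ and $\mu\geqslant1$, then $\mu x\in\mathcal C$. When $x$ and $x-\varepsilon u$ are invertible, Pinsker's inequality for matrices of equal trace gives
$$\frac{\partial}{\partial\mu}\varphi(\mu x)=\frac1\mu D(\mu x\|\mu x-\varepsilon u)\geqslant\frac{2\varepsilon^2}{\mu^2\operatorname{tr}x}.$$
Hence $\varphi(\mu x)\geqslant\varphi(x)+2\varepsilon^2(1-1/\mu)/\operatorname{tr}x$. By continuity, this holds for all $x\in\mathcal C$.

Apply it to $x=T_\lambda\rho T_\lambda=\rho^{(\kappa)}$, where $\kappa=(1-\lambda)^2$, with $1/\mu=\operatorname{tr}x\leqslant1-\lambda\langle\rho,q\rangle$. Together with Step 1 this gives $\rho_\lambda\in\mathcal C$ and
$$\varphi(\rho_\lambda)\geqslant\varphi(\rho)+2\varepsilon^2\lambda\langle\rho,q\rangle,\qquad0\leqslant\lambda\leqslant1.\tag{5}$$

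*Step 3: the segment.* For $\lambda\geqslant1$ the state $\rho_\lambda$ lies in the convex set $\mathcal C$ and is supported under $p$, so $\rho_\lambda\geqslant a$. If $\varepsilon=1$ then $\rho_\lambda=u^+$. Otherwise $\rho_\lambda=\varepsilon u^++(1-\varepsilon)\tau_\lambda$, where the state $\tau_\lambda$ is supported under $p$ and affine in $\lambda$. Since $\rho_\lambda-\varepsilon u=(1-\varepsilon)\tau_\lambda+\varepsilon u^-$ is an orthogonal mixture,
$$\begin{aligned}\varphi(u^+)-\varphi(\rho_\lambda)&=\varepsilon F(u^+)+(1-\varepsilon)F(\tau_\lambda)-F(\rho_\lambda)\\&=\varepsilon D(u^+\|\rho_\lambda)+(1-\varepsilon)D(\tau_\lambda\|\rho_\lambda).\end{aligned}$$
This expression is convex in $\lambda$, nonnegative, and zero exactly when $\rho_\lambda=u^+$. Therefore
$$\varphi(\rho_\lambda)\geqslant\varphi(\rho_1)+(\lambda-1)[\varphi(u^+)-\varphi(\rho_1)],\qquad1\leqslant\lambda\leqslant2,\tag{6}$$
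and the bracket is positive unless $\rho_1=u^+$.

By (5) and (6), $\varphi(\rho_\lambda)\geqslant\varphi(\rho)$ throughout. If $\rho\neq u^+$, then either $\langle\rho,q\rangle>0$ or $\rho=\rho_1\ne u^+$. In the first case (5), and in the second case (6), gives growth at a positive linear rate along a Lipschitz path from $\rho$. The last two assertions follow. ∎

## V. Quasi-criticality

This section matches the quasi-critical points, adapting the scheme of [8, Section IV].

**Lemma 4.** *Let $\sigma$ be a state such that $r=1-s(\sigma)$ is nonzero and belongs to $\mathcal L$.*

*(i) $\mathcal E^\sigma$ consists of the states $\tau$ with $s(\tau)=r$ and $\ln\sigma+\ln\tau\in\ln\nu+\mathcal L$. For them, $(1-\delta)\sigma+\delta\tau\in\mathcal E$ whenever $0<\delta<1$.*

*(ii) If $\nu'\in\mathcal E^\sigma$, then $\pi\sigma=\sigma$, and $\mathcal E^\sigma$ is the exponential family in $r\mathcal Ar$ determined by $\nu'$ and $\mathcal L\cap r\mathcal Ar$. The role of $\mathcal K$ is played by $r\mathcal Kr$.*

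*Proof:* The invertible states that commute with $r$ and condition to $\sigma$ are the mixtures $(1-\delta)\sigma+\delta\tau$ with $s(\tau)=r$ and $0<\delta<1$. The logarithm of such a mixture differs from $\ln\sigma+\ln\tau$ by $(1-r)\ln(1-\delta)+r\ln\delta\in\mathcal L$. This proves (i).

The divergence of $\sigma$ from the mixture is $-\ln(1-\delta)$. Thus $\mathcal E^\sigma\ne\emptyset$ implies $d(\sigma)=0$. By (i), membership of $\tau$ in $\mathcal E^\sigma$ amounts to $\ln\tau-\ln\nu'\in\mathcal L\cap r\mathcal Ar$. This space is the orthogonal complement of $r\mathcal Kr$ in $r\mathcal A_hr$. ∎

**Lemma 5.** *A point $u\in\mathcal U$ is quasi-critical if and only if $\Psi(u^+)=u$ and $u^+$ is quasi-critical.*

*Proof:* Let $\sigma=\sigma_u$, $p=s(u^+)$ and $r=1-s(u)=1-s(\sigma)$. Note that $\pi\sigma=\pi u^+$. By Lemma 1 and Remark 1, the second condition of the lemma says that $\pi\sigma=\sigma$ and that $\sigma$ satisfies $(A_2)$.

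Both $(B_2)$ and $(A_2)$ require $r\in\mathcal L$, and $(B_2)$ requires nothing else. So assume $r\in\mathcal L$. Then $\langle v,s(u^-)\rangle=-\langle v,p\rangle$ for $v\in\mathcal K$, and the definition of $\sigma_u$ gives
$$\langle v,\ln|u|\rangle=\langle v,\ln\sigma\rangle+\langle v,p\rangle\overline D(u),\qquad v\in\mathcal K.\tag{7}$$
Hence $(B_1)$ says that $\ln\sigma-\ln\nu$ is orthogonal to $\mathcal K\cap(r\mathcal A_hr)^\perp$, that is,
$$\ln\sigma-\ln\nu\in\mathcal L+r\mathcal A_hr.$$

If $r=0$, this means $\sigma\in\mathcal E$, or equivalently $\pi\sigma=\sigma$. If $r\ne0$, every element of $r\mathcal A_hr$ is, up to a multiple of $r$, the logarithm of a state with support $r$. By Lemma 4, the displayed condition is then equivalent to $\mathcal E^\sigma\neq\emptyset$, and it implies $\pi\sigma=\sigma$. ∎

## VI. Criticality

This section matches the critical points and identifies them with the stationary ones. It uses Theorem 2, whose proof in Section VII depends only on Sections III and IV.

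**Lemma 6.** *A quasi-critical $u\in\mathcal U$ is critical if and only if $u^+$ is critical.*

*Proof:* Keep the notation of the previous proof. If $r=0$, then $(B_0)$ follows from $(B_1)$ and $(A_3)$ is void. Otherwise choose $\nu'\in\mathcal E^\sigma$. By Lemma 4, $\langle v,\ln\nu\rangle=\langle v,\ln\sigma+\ln\nu'\rangle$ for $v\in\mathcal K$. Using (7), $(B_0)$ becomes
$$\langle w,\ln|w|-\ln\nu'\rangle\leqslant\overline D(u)\operatorname{tr}w^+,\qquad w\in r\mathcal Kr.$$
If $r\mathcal Kr=\{0\}$, both this condition and $(A_3)$ hold. If not, by homogeneity the condition says that the maximum in (B) for $\mathcal E^\sigma$ is at most $\overline D(u)$. By Theorem 2 for $\mathcal E^\sigma$, this means that the maximum in (A) for $\mathcal E^\sigma$ is at most $g(u)=d(u^+)$, which is $(A_3)$. ∎

**Theorem 3.** *A state $\rho$ with $d(\rho)>0$ is critical if and only if it is stationary for $d$ on $\mathcal S$. A point of $\mathcal U$ is critical if and only if it is stationary for $\overline D$ on $\mathcal U$.*

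*Proof:* Three implications are established first.

*(a) A stationary $u$ is critical.* For $v\in\mathcal K$ and $\delta\downarrow0$, the point $(u+\delta v)/\operatorname{tr}(u+\delta v)^+$ of $\mathcal U$ is within $O(\delta)$ of $u$. By stationarity and homogeneity,
$$F(u+\delta v)\leqslant\overline D(u)\operatorname{tr}(u+\delta v)^++o(\delta).$$
With $r=1-s(u)$ and $w=rvr$, Lemma 2 turns this into
$$\ln\delta\,\operatorname{tr}w+\langle v,\ln|u|+s(u)-\ln\nu\rangle+\operatorname{tr}\eta(w)\leqslant[\langle v,s(u^+)\rangle+\operatorname{tr}w^+]\overline D(u)+o(1).$$
Thus $\operatorname{tr}w\geqslant0$ for both $v$ and $-v$, which is $(B_2)$. Then $\langle v,s(u)\rangle=0$, and $(B_0)$ results in the limit. Applying $(B_0)$ to $\pm v$ with $w=0$ gives $(B_1)$.

*(b) If $\rho$ is stationary, then $u=\Psi(\rho)$ is stationary and $u^+=\rho$.* Write $\pi\rho=\rho-\varepsilon u$. By (2), the function $\varphi$ of Lemma 3 is at most $d$ on the states $x\geqslant\varepsilon u$, and agrees with $d$ at $\rho$. So $\rho$ is stationary for $\varphi$, and Lemma 3 gives $\rho=u^+$.

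The mapping $v\mapsto v^+$ is Lipschitz, being the metric projection onto the positive cone. By Lemma 1,
$$g(v)\leqslant d(v^+)\leqslant g(u)+o(\|v-u\|),\qquad v\in\mathcal U.$$
Hence $u$ is stationary for $g$, and so for $\overline D=\ln(e^g-1)$.

*(c) A critical $\rho$ is stationary.* Let $c=d(\rho)$, $\sigma=\pi\rho$, $p=s(\rho)$, $r=1-s(\sigma)$ and $q=1-p-r$. By Remark 1 and Lemma 1, $\sigma=\sigma_{\Psi(\rho)}$, whence
$$\ln\sigma=\ln\rho-cp+q\ln\sigma.\tag{8}$$
For a state $\rho'=\rho+y$ near $\rho$, put $\gamma=\langle\rho',q\rangle$ and $\delta=\langle\rho',r\rangle$. Both are nonnegative and $O(\|y\|)$.

If $\delta>0$ and $\tau\in\mathcal E^\sigma$, then $D(\rho'\|(1-\delta)\sigma+\delta\tau)$ equals
$$\operatorname{tr}\eta(\rho')-\operatorname{tr}\eta(r\rho'r)-\langle\rho',\ln\sigma\rangle-(1-\delta)\ln(1-\delta)+\delta D(r\rho'r/\delta\,\|\,\tau).$$
Take the infimum over $\tau$. Lemma 4(i), $(A_3)$ and the bound $-(1-\delta)\ln(1-\delta)\leqslant\delta$ yield
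$$d(\rho')\leqslant\operatorname{tr}\eta(\rho')-\operatorname{tr}\eta(r\rho'r)-\langle\rho',\ln\sigma\rangle+\delta+\delta c.\tag{9}$$
For $\delta=0$, (9) reads $d(\rho')\leqslant D(\rho'\|\sigma)$. If $r=0$, this holds because $\sigma\in\mathcal E$. If $r\neq0$, it follows by letting the weight of $\tau$ tend to zero in Lemma 4(i).

Let $Y=(1-p)\rho'(1-p)$. By Lemma 2,
$$\operatorname{tr}\eta(\rho')=\langle\rho',\ln\rho\rangle-\gamma-\delta+\operatorname{tr}\eta(Y)+o(\|y\|).$$
By (8), $\langle\rho',\ln\rho-\ln\sigma\rangle\leqslant c(1-\delta)+\gamma\|\ln\sigma\|$.

By interlacing, the ordered eigenvalues of $Y$ dominate those of $rYr=r\rho'r$. All of them lie in $[0,\gamma+\delta]$, and their sums differ by $\gamma$. Since $\eta'(t)=1+\ln t$,
$$\operatorname{tr}\eta(Y)-\operatorname{tr}\eta(r\rho'r)\leqslant\gamma[1+\ln(\gamma+\delta)],$$
where the right-hand side is read as zero if $\gamma=0$. Substituting these three estimates in (9),
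$$d(\rho')\leqslant c+\gamma\,[\,\|\ln\sigma\|+\ln(\gamma+\delta)\,]+o(\|y\|).$$
The middle term is nonpositive for small $y$, which proves (c).

Two implications remain. A stationary $\rho$ is critical by (b), (a) and Lemmas 5 and 6. If $u$ is critical, these lemmas show that $u^+$ is critical and $\Psi(u^+)=u$. Then $u$ is stationary by (c) and (b). ∎

## VII. Proofs of the main results

*Proof of Theorem 2:* The assertions about $u$ are contained in Lemma 1. Given $\rho$, write $\pi\rho=\rho-\varepsilon u$ with $u=\Psi(\rho)$ and $0<\varepsilon\leqslant1$. By (2), Lemma 3 and (3),
$$d(\rho)=\varphi(\rho)\leqslant\varphi(u^+)\leqslant g(u).$$
The first inequality is strict unless $\rho=u^+$. If $\rho=u^+$, then $\Psi(u^+)=u$, and $d(\rho)=g(u)$ by Lemma 1. Since $g$ attains its maximum, (1) gives $\max d=\max g$. ∎

*Proof of Theorem 1:* (i) Remark 1 and Lemma 1 give the assertion on projection points. Lemmas 5 and 6 give those on quasi-critical and critical points.

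A local maximizer of $d$ has $d>0$. Indeed, every neighborhood in $\mathcal S$ contains two distinct states differing by an element of $\mathcal K$, and $d$ vanishes at no more than one of them. Local maximizers in either problem are stationary, hence critical by Theorem 3, and hence projection points. It therefore suffices to consider a projection point $u$ and $\rho=u^+$, with the common value $c$.

If $\rho$ is a local maximizer, then $g(v)\leqslant d(v^+)\leqslant c$ for $v$ near $u$, so $u$ is one too. If it is not, choose $\rho_j\to\rho$ with $d(\rho_j)>c$. Any cluster point $\sigma'$ of $\pi\rho_j$ lies in $\rho+\mathcal K$ and, by (2), satisfies $F(\sigma')\leqslant F(\rho)-c=F(\pi\rho)$. Thus $\pi\rho_j\to\pi\rho$, even though $\pi$ need not be continuous. Consequently $\Psi(\rho_j)\to u$, while $g(\Psi(\rho_j))>c$ by (1). So $u$ is not a local maximizer. The global maximizers correspond because $\max d=\max g$.

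(ii) Both superlevel sets are compared with the compact set
$$M_c=\{(\rho,\sigma)\in\mathcal S^2:\ \rho-\sigma\in\mathcal K,\ F(\rho)-F(\sigma)\geqslant c\}.$$
It misses the diagonal because $c>0$. Consider the continuous mappings
$$\alpha(\rho,\sigma)=\rho,\qquad\beta(\rho,\sigma)=\frac{2(\rho-\sigma)}{\|\rho-\sigma\|_1},\qquad\iota(u)=(u^+,\sigma_u).$$
By (2), $\alpha$ maps $M_c$ onto $A_c$. Its fibres are convex since $F$ is convex on $\mathcal S$. By Lemmas 1 and 3, $\beta$ maps $M_c$ into $B_c$, and $\iota:B_c\to M_c$ is a section of $\beta$.

The fibre $\beta^{-1}(u)$ consists of the pairs of states $(\rho,\rho-\varepsilon u)$ with $0<\varepsilon\leqslant1$ and $F(\rho)-F(\rho-\varepsilon u)\geqslant c$. By Lemma 3, the homotopy
$$(\rho,\rho-\varepsilon u)\mapsto(\rho_\lambda,\rho_\lambda-\varepsilon u),\qquad0\leqslant\lambda\leqslant2,$$
stays in this fibre. It is continuous because $\langle\rho,p\rangle>0$ there. It ends in the set of pairs $(u^+,u^+-\varepsilon u)$ with $\varepsilon\overline D(u)+h(\varepsilon)\geqslant c$, which is a segment by concavity. So the fibres of $\beta$ are contractible.

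The sets $M_c$, $A_c$, $B_c$ and all the fibres are compact and definable. By (T1), the result (T2) applies to both $\alpha$ and $\beta$.

For $u\in S$ one has $d(u^+)=g(u)=c$. Uniqueness of the minimizer $\pi u^+=\sigma_u$ gives $\alpha^{-1}(u^+)=\{\iota(u)\}$. The equality cases in Lemmas 1 and 3 give $\beta^{-1}(u)=\{\iota(u)\}$. As $S$ and $S^+$ are compact, (T2) provides homotopy equivalences
$$A_c\setminus S^+\ \xleftarrow{\ \alpha\ }\ M_c\setminus\iota(S)\ \xrightarrow{\ \beta\ }\ B_c\setminus S.$$
A section of a homotopy equivalence is again a homotopy equivalence. Hence so is $\alpha\circ\iota:u\mapsto u^+$. The case $S=\emptyset$ is the first assertion.

(iii) Apply (ii) with $S=\emptyset$ and with $S=\{u\}$, and use the five lemma. ∎

*Proof of Corollary 1:* Since $\overline D$ is odd, $g(-u)=g(u)^*$. Thus $u\mapsto-u$ maps $\mathcal U\setminus B_c$ onto $\{g>c^*\}$. By Remark 2, the latter set is homotopy equivalent to $B_{c^*+\delta}$ for small $\delta$. The set $B_c$ is compact and locally contractible, so Alexander duality in the sphere $\mathcal U$ [5, Corollary 3.45] gives
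$$\tilde H^i(B_c)\cong\tilde H_{k-2-i}(\mathcal U\setminus B_c).$$
The cases $B_c=\emptyset$ and $B_c=\mathcal U$ are covered by the convention on $\emptyset$. Theorem 1(ii) now yields the asserted isomorphism.

Further, $B_c=\mathcal U$ exactly when $c\leqslant\min g=(\max d)^*$. Otherwise the complement of $B_c$ is nonempty, and the duality gives $\tilde H^{k-1}(B_c)=0$. ∎

*Proof of Corollary 2:* For $c>0$ let $S$ be the finite set of all projection points with $g=c$. By Theorem 2, $u\mapsto u^+$ defines the middle arrow in
$$\{g>c\}\hookrightarrow B_c\setminus S\to\{d>c\}\hookrightarrow A_c\setminus S^+.$$
By Theorem 1(ii), the last two arrows compose to an isomorphism in homology. The first two do so as well, by passing to the direct limit over $c'\downarrow c$. Here continuity is used: it places each compact subset of $\{g>c\}$ or $\{d>c\}$ in some $B_{c'}$ or $A_{c'}$ with $c'>c$.

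Hence all three arrows are isomorphisms in homology. By excision and Theorem 1(iii),
$$H_i(B_c,\{g>c\})\cong H_i(B_c,B_c\setminus S)\cong\bigoplus_{u\in S}C_i(u^+).$$
Let $c_1<\dots<c_m$ list the values of $g$ at the projection points and at the vertices in Remark 2. By that remark, the displayed groups for $c=c_j$ are the relative homology groups of consecutive terms in the filtration
$$\mathcal U=B_{c_1}\supseteq\dots\supseteq B_{c_m}\supseteq\emptyset.$$
Counting ranks in the exact sequences of these pairs gives the assertion, since $\mathcal U$ has the Poincaré polynomial $1+t^{k-1}$. ∎

## VIII. Examples

*Mutual information.* For the family of product states of two $n$-level quantum systems, $n\geqslant2$, the function $d$ is the mutual information and $k=(n^2-1)^2$. The maximum $2\ln n$ is attained exactly at the maximally entangled pure states. By Corollary 1, $A_c$ is homotopy equivalent to the $(k-1)$-sphere precisely for $0<c\leqslant\ln\frac{n^2}{n^2-1}$.

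For two qubits the maximizers form the projective space $\mathbb{RP}^3$. Hence $A_c$ has the homotopy type of the $8$-sphere up to $c=\ln\frac43$. Just above this level, its only nonzero reduced homology groups are $\tilde H_4=\mathbb Z$ and $\tilde H_5=\mathbb Z/2$.

For two classical variables with $n$ values each, $k=(n-1)^2$ and there are $n!$ maximizers, of value $\ln n$. The threshold is $\ln\frac n{n-1}$. Just above it, the reduced homology is $\mathbb Z^{n!-1}$, concentrated in degree $k-2$.

*The second half of $(A_2)$ is not redundant.* Let $\mathcal A$ consist of all $3\times3$ matrices. Let $\mathcal K$ be spanned by $u=\operatorname{diag}(1,-1,0)$ and $v=E_{13}+E_{31}$, where $E_{ij}$ are the matrix units, and let $\nu=e^v$. The states in $u^++\mathcal K$ form the segment between $u^+$ and $u^-$, so $u$ is a projection point. Also $r=E_{33}\in\mathcal L$. However, $(B_1)$ fails at $v$, its two sides being $-2$ and $0$. By Lemma 5, $\mathcal E^{\pi u^+}$ is empty.

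*A saddle that is not quasi-critical.* Let $\mathcal A$ consist of the diagonal $5\times5$ matrices, let $\nu=1$, and let $\mathcal K$ be the set of
$$v(x,y,z)=(y+x,\ y-x,\ 2y,\ z-2y,\ -z-2y).$$
As in the previous example, $u=v(1,0,0)$ is a projection point. It violates $(B_2)$, and $g(u)=\ln2$.

Near $u$, the sphere $\mathcal U$ has the coordinates $(y,z)$, and $\overline D$ has the sign of $F(v(1,y,z))$. This quantity vanishes for $y=0$ and otherwise equals
$$2y\,[\ln|2y|-1-2m+O(y^2)],$$
where $m$ is the mean of $\ln|t|$ between $z-2y$ and $z+2y$. Near the origin it is positive on the ray $z=0<y$. It is negative on the ray $z=0>y$ and on both branches of $y=|z|^3>0$.

The three negative arcs separate three arcs of $B_{\ln2}$ that end at $u$. Therefore $C_1(u)$ has rank at least two, and so does $C_1(u^+)$ by Theorem 1(iii). Thus, even for probability measures, nonzero critical groups occur outside the classes matched in [8, Theorem 1].
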